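\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\bw}{\overline{w}}
\newcommand{\wo}{w^{\circ}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

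\title{Iterate averaging as regularization beyond least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neu and Rosasco showed that a geometric average of least-squares SGD iterates equals the ridge solution in expectation. We prove an exact counterpart for general convex losses, smooth or not, at every stepsize, when the covariates consist of a signal and independent Gaussian noise of arbitrary covariance. The fixed discount is replaced by one that follows the curvature of the loss at the current prediction. A matrix-valued form of the identity holds for the first layer of a smooth neural network. For single-index classification, we derive finite-sample bounds with the bias and effective dimension of ridge regression. In logistic regression, our average of constant-stepsize SGD recovers the direction of the target at the minimax rate, with universal constants. The uniform average of the same iterates is in general inconsistent.
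\end{abstract}

\section{Introduction}

Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce its variance \citep{R88,PJ92}, and it is best understood for least squares. There, a constant stepsize and a uniform average give a $1/n$ rate that is free of the condition number \citep{BM13,DB15}. \citet{NR18} found that the weights of the average can also act as a regularizer. With geometrically decaying weights, the expected average is exactly the ridge solution, so a single unregularized run can be regularized afterwards at any strength. Other weights were studied by \citet{MNR19}, and momentum and preconditioning by \citet{WBY20}. \citet{J26} interprets the identity through random resetting.

These exact results all use the fact that the gradient is affine. For other losses, the known links with Tikhonov regularization are inequalities. \citet{SPR18} bound the distance between the two paths, and \citet{PZTT25} derive comparable risk bounds for them. For smooth, strongly convex objectives, \citet{WBY20} bracket the geometric average of gradient descent between two regularized solutions, and they conjecture that averaging has a specific regularizing effect for arbitrary losses. Even without regularization, averaged SGD with a constant stepsize generally converges to the wrong point \citep{BM13,DDB20}. Known remedies shrink the stepsize \citep{B14}, modify the iteration \citep{BM13}, combine several runs \citep{DDB20}, or average predictions in place of parameters \citep{BB18}.

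We show that, for Gaussian designs and some more general ones, it suffices to change the weights. In our scheme, called \emph{curvature-discounted averaging}, round $t$ discounts all later iterates by approximately $1-\eta\lambda\ell''(h_t,y_t)$. Here $\eta$ is the stepsize, $\lambda$ the regularization level, and $h_t$ the prediction that SGD has just computed. Our first result is an exact identity between this average and Tikhonov regularization. In regression with the absolute, quantile or Huber loss, the expected average is a Tikhonov solution of that loss. In single-index classification with the hinge or logistic loss, every Tikhonov solution is a multiple of an expected average. The underlying identity needs no convexity and extends to neural networks. Our second result bounds the fluctuations and carries the least-squares guarantees of \citet{BM13} and \citet{NR18} over to classification. We also prove that the new weights are needed, and that no stopping rule of this kind works beyond elliptical designs.

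Our main tool is Gaussian integration by parts \citep{S81}. It is classical that it makes the \emph{minimizers} of different losses collinear \citep{B82,LD89}, and \citet[Section~3.1]{EBD16} note the same for Tikhonov solutions. \citet{MPGME23} apply it to neural networks trained with weight decay, and \citet{CPPS24} use it with resolvents to describe high-dimensional limits of SGD. What is new here is a choice of weights that makes the whole stochastic trajectory satisfy the normal equations of ridge regression, with no limit taken in the stepsize or the dimension.

Section~\ref{sec:pre} defines the scheme, and Section~\ref{sec:exp} proves the identities. Section~\ref{sec:main} states and discusses the finite-time bound, which is proved in Section~\ref{sec:proof}. The remaining proofs are in the appendices.

\paragraph{Notation.} We work in a separable Hilbert space $\HH$. For a positive semi-definite operator $A$, we write $\norm{w}_A^2=\ip{w}{Aw}$. The first $t$ data points generate the $\sigma$-algebra $\F_t$, and $\E_t$ is expectation given $\F_t$. The logistic function is $\varsigma(s)=1/(1+e^{-s})$, and $\gamma$ is the standard normal density. The constant $C$ may change from line to line.

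\section{Preliminaries}\label{sec:pre}

Let $(x,y)$ be a random pair with $x\in\HH$ and $\E\norm{x}^2<\infty$, and let $\Sigma=\E[x\otimes x]$. The loss $\ell(h,y)\ge0$ is convex in $h\in\real$, and $\delta(h,y)$ is its subgradient of least absolute value. We assume that $\E\,\ell(0,y)<\infty$ and $|\delta(h,y)|\le G(y)+C|h|$ with $\E\,G(y)^2<\infty$. The risk and its Tikhonov solutions are
\[
R(w)=\E\,\ell(\ip{w}{x},y),\qquad w^\nu=\arg\min_w\ R(w)+\tfrac{\nu}{2}\norm{w}^2\quad(\nu>0).
\]
Given independent copies $(x_t,y_t)$ of $(x,y)$ and a fixed $w_0$, we run unregularized SGD:
\begin{equation}\label{eq:sgd}
w_t=w_{t-1}-\eta\,\delta(h_t,y_t)\,x_t,\qquad h_t=\ip{w_{t-1}}{x_t}.
\end{equation}
For functions of $(h,y)$, a subscript $t$ means evaluation at $(h_t,y_t)$.

\begin{assumption}\label{ass:design}
We have $x=m+z$, where $m$ takes values in a closed subspace $\Sw$, and $z$ is a centered Gaussian vector with covariance $\Gamma$, independent of $(m,y)$.
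\end{assumption}

The law of $(m,y)$ is arbitrary. The assumption holds when $x$ is centered Gaussian and $y$ depends on $x$ only through $\ip{\wo_1}{x},\dots,\ip{\wo_r}{x}$, with $\Sw$ spanned by the vectors $\Sigma\wo_i$. It also holds for Gaussian mixtures with a common covariance and labels that depend on the component, with $\Sw$ spanned by the means. Since $\Sigma-\Gamma$ has its range in $\Sw$, we can define, for $\lambda>0$,
\[
\LL_\lambda=(\Sigma+\lambda I)^{-1}\Sw=(\Gamma+\lambda I)^{-1}\Sw .
\]
For single-index models and symmetric two-class mixtures, $\LL_\lambda$ is a line.

The weights come from geometric averaging in one dimension. Put $\eps=\eta\lambda$, fix $y$, and let $\psi_\tau(h)$ be the subgradient flow of $\ell(\cdot,y)$ on $\real$, started from $h$. Define
\begin{equation}\label{eq:J}
J(h,y)=\int_0^\infty e^{-s}\,\psi_{\eps s}(h)\,ds,\qquad u(h,y)=\frac{h-J(h,y)}{\eps}.
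\end{equation}
Our discount factor is the derivative of $J$.

\begin{lemma}\label{lem:discount}
The function $u(\cdot,y)$ is nondecreasing and $1/\eps$-Lipschitz. There is a version $p\in[0,1]$ of $\partial_hJ$ such that, with $c=(1-p)/\eps$,
\begin{equation}\label{eq:key}
u=p\,\delta\ \text{ for every }h,\qquad \partial_hu=c\ \text{ for almost every }h.
\end{equation}
If $\ell(\cdot,y)$ is $C^2$ with $\ell''\le1$, then $p\ge1/(1+\eps)$, $0\le c\le1$, and $c\to\ell''$ as $\eps\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:discount}. For $\lambda=0$ and a $C^2$ loss we set $p=1$, $u=\delta$ and $c=\ell''$. The \emph{curvature-discounted average} $\tw_n$ is defined by
\begin{equation}\label{eq:avg}
P_t=\prod_{s=1}^tp_s,\qquad v_n=\sum_{t=1}^nP_{t-1}c_t\,w_{t-1},\qquad \tw_n=\eps v_n=\sum_{t=1}^n(P_{t-1}-P_t)\,w_{t-1}.
\end{equation}
Equivalently, stop in round $t$ with probability $1-p_t$, and call the stopping round $T$. Then $\tw_n$ is the mean of $w_{T-1}\II{T\le n}$ given the data. The weights depend only on the pairs $(h_t,y_t)$. They can be computed after the run, for any $\lambda$, with no knowledge of the distribution.

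For the loss $(h-y)^2/2$ we get the constant $p=1/(1+\eta\lambda)$, which is the discount in Proposition~1 of \citet{NR18}. For the absolute loss, $1-p=e^{-|h-y|/\eps}$. For the hinge loss, $1-p=e^{-(1-yh)/\eps}\II{yh<1}$ away from the kink.

\section{Curvature-discounted averaging gives Tikhonov solutions in expectation}\label{sec:exp}

The first relation in \eqref{eq:key} makes the discounted iterates telescope. The second matches the result with Stein's identity.

\begin{lemma}\label{lem:identity}
Under Assumption~\ref{ass:design}, let $\xi_t=u_tz_t-c_t\Gamma w_{t-1}$ and $M_n=\sum_{t\le n}P_{t-1}\xi_t$. Then
\begin{equation}\label{eq:identity}
(\Gamma+\lambda I)\,v_n=\frac{w_0-P_nw_n}{\eta}-M_n-\sum_{t=1}^nP_{t-1}u_tm_t .
\end{equation}
Moreover, $\E_{t-1}\xi_t=0$, and every bounded operator $K$ satisfies
\begin{equation}\label{eq:variance}
\E_{t-1}\norm{K\xi_t}^2=\tr[K\Gamma K^*]\;\E_{t-1}u_t^2+\norm{K\Gamma w_{t-1}}^2\;\E_{t-1}c_t^2 .
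\end{equation}
\end{lemma}

\begin{proof}
Since $p_t\delta_t=u_t$ and $1-p_t=\eta\lambda c_t$,
\begin{equation}\label{eq:telescope}
P_tw_t-P_{t-1}w_{t-1}=-\eta P_{t-1}\pa{\lambda c_tw_{t-1}+u_tx_t}.
\end{equation}
Substituting $u_tx_t=u_tm_t+\xi_t+c_t\Gamma w_{t-1}$ and summing gives \eqref{eq:identity}.

If $Z$ is standard normal and $F$ is Lipschitz, integrating $ZF$ and $Z^2F^2$ by parts gives $\E[ZF-F']=0$ and $\E(ZF-F')^2=\E F^2+\E F'^2$ \citep{S81,BZ21}. Apply this to each coordinate of $Kz$, conditionally on the part of $z$ that is independent of that coordinate. For a function $F$ of $z$, we obtain
\begin{equation}\label{eq:stein}
\E[Fz-\Gamma\nabla F]=0,\qquad \E\norm{K(Fz-\Gamma\nabla F)}^2=\tr[K\Gamma K^*]\,\E F^2+\E\norm{K\Gamma\nabla F}^2 .
\end{equation}
Now condition on $\F_{t-1}$, $m_t$ and $y_t$, and take $F(z)=u(\ip{w_{t-1}}{m_t+z},y_t)$. If $\Gamma w_{t-1}\ne0$, then $h_t$ has a density, so $\nabla F=c_tw_{t-1}$ almost surely. If $\Gamma w_{t-1}=0$, then $F$ is almost surely constant and the claims are immediate.
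\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass:design} holds, and let $\eta,\lambda>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $n$, we have $(\Sigma+\lambda I)\,\E\tw_n+\lambda\,\E[P_nw_n]-\lambda w_0\in\Sw$.
\item[(ii)] If $\delta$ is bounded and $\E T<\infty$, then
\[
\lim_{n\to\infty}\E\tw_n=\E w_{T-1}\in\lambda(\Sigma+\lambda I)^{-1}w_0+\LL_\lambda .
\]
\item[(iii)] Suppose that $\ell(\cdot,y)$ is nonconstant with positive probability, and almost surely differentiable at $\ip{w^\nu}{x}$. (The latter is automatic if $\Gamma w^\nu\ne0$.) Then $w^\nu\in\LL_{\lambda'}$ for some $\lambda'>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take expectations in \eqref{eq:identity}, multiply by $\eta\lambda$, and recall that $\Sigma-\Gamma$ maps into $\Sw$.

For (ii), note that $\E\tw_n=\E[w_{T-1}\II{T\le n}]$ and $\E[P_nw_n]=\E[w_n\II{T>n}]$. Both integrands are dominated by $\norm{w_0}+C\sum_{t\le T}\norm{x_t}$, which is integrable by Wald's identity. We can therefore pass to the limit in (i).

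Part (iii) is the classical collinearity argument. Write $w=w^\nu$, so that $\E[\delta z]+\nu w=-\E[\delta m]\in\Sw$. If $\Gamma w\ne0$, regressing $z$ on $\ip{w}{z}$ gives $\E[\delta z]=a\Gamma w$ with $a=\E[\delta\ip{w}{z}]/\norm{w}_\Gamma^2$. We have $a>0$, because $\delta$ is nondecreasing and is nonconstant with positive probability. Hence $w\in\LL_{\nu/a}$. If $\Gamma w=0$, then $w\in\Sw$, and $w$ belongs to every $\LL_{\lambda'}$.
\end{proof}

Thus averaging from $w_0=0$ and explicit regularization lead to the same family of subspaces. For the standard Gaussian models, the side conditions hold at every stepsize and the conclusion is more precise. In classification we use the following model.

\begin{assumption}\label{ass:index}
The covariate is $x\sim\mathcal N(0,\Sigma)$, and $y\in\{-1,1\}$ satisfies $\PP[y=1\mid x]=g(\zeta)$, where $\zeta=\ip{\wo}{x}$ and $\norm{\wo}_\Sigma=1$. The link $g$ is nondecreasing and nonconstant, and $\PP[y\zeta<0]>0$.
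\end{assumption}

In this model, $\LL_\lambda$ is spanned by $\theta_\lambda=(\Sigma+\lambda I)^{-1}\Sigma\wo$.

\begin{corollary}\label{cor:exact}
Let $\varphi\ge0$ be convex and Lipschitz, let $w_0=0$, and let $\eta,\lambda>0$ be arbitrary. Then $\E T<\infty$ in both of the following cases.
\begin{enumerate}
\item[(a)] Let $x\sim\mathcal N(0,\Sigma)$ and $y=\ip{w^*}{x}+\chi$, where $\Sigma w^*\ne0$ and $\chi$ is integrable, nonconstant and independent of $x$. Let $\ell=\varphi(h-y)$, where $\varphi$ has a unique minimizer. Then, for some $\nu>0$,
\[
\E w_{T-1}=(\Sigma+\lambda I)^{-1}\Sigma w^*=w^\nu .
\]
\item[(b)] Let Assumption~\ref{ass:index} hold, and let $\ell=\varphi(yh)$, where $\varphi$ is nonincreasing and $\varphi'(0+)<0$. Then $\E w_{T-1}$ is a positive multiple of $\theta_\lambda$. Every Tikhonov solution is a multiple of $\E w_{T-1}$ for some $\lambda$.
\end{enumerate}
\end{corollary}

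The proof is in Appendix~\ref{app:exact}.

\subsection{Several outputs and neural networks}

Now let the model read its input through $h=W^*x\in\real^k$, where $W:\real^k\to\HH$. The update is $W_t=W_{t-1}-\eta x_t\delta_t^\top$, with $\delta=\nabla_h\ell$ and $h_t=W_{t-1}^*x_t$. The loss need not be convex. It may also change between rounds in an $\F_{t-1}$-measurable way, so $W$ can be the first layer of a network whose other layers are trained by any rule. We assume that $\delta$ is uniformly bounded and $C^1$ in $h$, with Jacobian norm $\norm{D\delta}\le L$.

Define $J$ and $u$ by \eqref{eq:J}, using the gradient flow on $\real^k$, and let
\[
p=(DJ)^\top,\qquad c=(I-p)/\eps,\qquad P_t=p_tP_{t-1},\qquad V_n=\sum_{t=1}^nW_{t-1}c_tP_{t-1},
\]
with $P_0=I$. For $\lambda=0$, take $p=I$, $u=\delta$ and $c=\nabla_h^2\ell$.

\begin{theorem}\label{thm:net}
Suppose that Assumption~\ref{ass:design} holds and $0\le\eta\lambda L<1$. Then all columns of
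\[
(\Sigma+\lambda I)V_n-\frac{W_0-W_nP_n}{\eta}+M_n
\]
lie in $\Sw$, where $M_n=\sum_{t\le n}(z_tu_t^\top-\Gamma W_{t-1}c_t)P_{t-1}$ is a martingale. For $a\in\real^k$ and bounded $K$,
\[
\E\norm{KM_na}^2=\sum_{t=1}^n\E\left[\tr[K\Gamma K^*]\,(u_t^\top P_{t-1}a)^2+\norm{K\Gamma W_{t-1}c_tP_{t-1}a}^2\right].
\]
\end{theorem}

\begin{proof}
Since $\norm{D\psi_\tau}\le e^{L\tau}$ and $\eps L<1$, the map $J$ is $C^1$ with bounded derivative. The semigroup property gives
\begin{equation}\label{eq:semigroup}
J(\psi_\tau(h))=e^{\tau/\eps}\pa{J(h)-\int_0^{\tau/\eps}e^{-s}\psi_{\eps s}(h)\,ds}.
\end{equation}
Differentiating at $\tau=0$ yields $(DJ)\delta=u$. So $\delta^\top p=u^\top$ and $c=(Du)^\top$, and both relations also hold for $\lambda=0$. Therefore
\[
W_tP_t-W_{t-1}P_{t-1}=-\eta\,(\lambda W_{t-1}c_t+x_tu_t^\top)P_{t-1}.
\]
Sum this as in Lemma~\ref{lem:identity}. Then apply \eqref{eq:stein} to $F=u_t^\top P_{t-1}a$, whose gradient in $z_t$ is $W_{t-1}c_tP_{t-1}a$.
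\end{proof}

Weight decay leads to the same subspaces. At a critical point $W$ of the risk with penalty $\nu$, the columns of $\Gamma WA+\nu W$ lie in $\Sw$ by \eqref{eq:stein}, where $A=\E\nabla_h^2\ell$. So $W$ maps each eigenvector of $A$ with eigenvalue $a>0$ into $\LL_{\nu/a}$.

Theorem~\ref{thm:net} is an identity, and for a general network we do not claim that its remainder terms are small. The next result, proved in Appendix~\ref{app:net}, gives a nonconvex case in which they are.

\begin{corollary}\label{cor:net}
Let Assumption~\ref{ass:index} hold in $\real^d$ with $\Sigma$ invertible. Let $\ell=\log(1+e^{-yf(h)})$ with $f(h)=\sum_{j\le k}f_j(h_j)$. Assume that each $f_j$ is $C^2$, with $\inf|f_j'|>0$, $\sup|f_j''|<\infty$ and $\int(1+|s|)|f_j''(s)|\,ds<\infty$. Take $\lambda=0$. For every width, initialization and constant stepsize, the $j$th column of $V_n$, normalized in $\norm{\cdot}_\Sigma$, converges to $\operatorname{sign}(f_j')\,\wo$ with expected error $O(n^{-1/4})$.
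\end{corollary}

This covers two-layer networks with leaky softplus activations and fixed nonzero outer weights. The alignment theorem of \citet{MPGME23} concerns the last iterate and more general targets, but it requires a sufficiently large weight decay. Here there is none.

\section{Main result: Finite-time guarantees for classification}\label{sec:main}

We now show that a single run concentrates around the Tikhonov solution. We keep Assumption~\ref{ass:index} and take a smooth loss.

\begin{assumption}\label{ass:loss}
The loss is $\ell=\varphi(yh)$, where $\varphi\ge0$ is convex, nonincreasing and $C^2$, with $|\varphi'|\le1$, $\varphi''\le1$ and $\varphi''(0)>0$.
\end{assumption}

We treat two cases together.
\begin{itemize}
\item In the \emph{general case}, $B=1$ and constants may depend on $\varphi$ and $g$, but on nothing else.
\item In the \emph{logistic case}, $\varphi(s)=\log(1+e^{-s})$ and $g(s)=\varsigma(Bs)$ for some $B\ge1$, and constants are universal.
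\end{itemize}
Write $w^*=B\wo$. A linear classifier depends only on the direction of its parameter, so we measure errors by
\[
\dist(v,w)=\left\|\frac{v}{\norm{v}_\Sigma}-\frac{w}{\norm{w}_\Sigma}\right\|_\Sigma,
\]
with value $2$ if a denominator vanishes. The effective dimension and the bias of ridge regression are
\[
d_\lambda=\tr[\Sigma^2(\Sigma+\lambda I)^{-2}],\qquad b(\lambda)=\norm{\theta_\lambda-\wo}_\Sigma=\lambda\norm{\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\wo}.
\]
To soften the truncation at round $n$, we average \eqref{eq:avg} over horizons:
\[
\hw_n=\frac1n\sum_{j=1}^nv_j=\sum_{t=1}^n\Bigl(1-\frac{t-1}{n}\Bigr)P_{t-1}c_t\,w_{t-1}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:index} and~\ref{ass:loss} hold, with $w_0=0$ and $\eta\le1/(4\tr\Sigma)$. Let $\lambda>0$, or let $\lambda=0$ if $\HH=\real^d$ and $\Sigma$ is invertible. Put $N=\min\{n,1/(\eta\lambda)\}$ and $\mu=B/(\eta n)$, and suppose that $N\ge B\norm{w^*}^2/\eta$. Then
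\[
\E\dist(\hw_n,\theta_\lambda)\le C\sqrt{\frac{1+d_\lambda}{BN}}+C\log\Bigl(1+\frac nN\Bigr)\,\mu\,\norm{\Sigma^{1/2}(\Sigma+(\lambda+\mu)I)^{-1}\wo}.
\]
Moreover, $\dist(\theta_\lambda,\wo)\le2b(\lambda)$. For $\lambda>0$, the vector $\theta_\lambda$ is a positive multiple of a Tikhonov solution $w^\nu$.
\end{theorem}

\subsection{Discussion}

\paragraph{Comparison with \citet{NR18}.} In the general case, $\mu\log(1+n/N)\le C(\lambda+\mu)$. Since $b$ is increasing, the theorem gives
\[
\pa{\E\dist(\hw_n,\wo)}^2\le C\Bigl(\eta\lambda+\frac1n\Bigr)(1+d_\lambda)+C\Bigl(\lambda+\frac1{\eta n}\Bigr)^2\norm{\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\wo}^2 .
\]
These are the leading variance and bias terms of their least-squares bound, with $1+d_\lambda$ in place of $d_\lambda$. Here the loss need not be strongly convex, and it need not match the unknown link.

\paragraph{Optimal rates in logistic regression.} In dimension $d$, take $\lambda=0$, so that the weights are $(n-t+1)\varphi''(h_t)$ up to scale. Since $b(\mu)\le\min\{\sqrt\mu\norm{\wo},\,\mu\norm{\Sigma^{-1/2}\wo}\}$,
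\begin{equation}\label{eq:logistic}
\E\dist(\hw_n,\wo)\le C\sqrt{\frac{d}{Bn}}+C\min\left\{\frac{\norm{w^*}}{\sqrt{B\eta n}},\ \frac{\norm{\Sigma^{-1/2}w^*}}{\eta n}\right\}.
\end{equation}
The first term dominates for large $n$, and it is optimal. By \citet[Theorem~1]{HM24} and whitening, every estimator has worst-case expected error at least $C^{-1}\sqrt{d/(Bn)}$ when $d\ge4$ and $B\ge1$.

Next, $\varphi(yh)=\log(2\cosh(h/2))-yh/2$, so every $w$ with $\norm{w}_\Sigma=B$ has excess risk $\frac B4\E[y\zeta]\dist(w,\wo)^2$. Rescaled to this norm, $\hw_n$ has excess risk of order $(d+\norm{w^*}^2/\eta)/n$ in probability. This is the form of the least-squares bound of \citet{BM13}, with no condition number and no further factor depending on $B$.

Earlier fast rates for single-pass logistic regression hold for more general designs, but depend on the smallest eigenvalue of the Hessian \citep{B14} or on ratios of curvatures \citep{BM13,CDF26}. Sharp dependence on $B$ is known for batch estimators \citep{HM24,CLM24,CM26}.

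\paragraph{Infinite dimensions.} Suppose that the eigenvalues of $\Sigma$ are $O(i^{-\alpha})$ with $\alpha>1$, and that $\wo$ is in the range of $\Sigma^{r-1/2}$ with $r\in[\frac12,1]$. The choices $\lambda=n^{-\alpha/(2r\alpha+1)}$ and $\eta=1/(\lambda n)$ give $\E\dist(\hw_n,\wo)=O(n^{-r\alpha/(2r\alpha+1)})$. This is the rate that is optimal for least squares \citep{CD07}.

\paragraph{Are the curvature weights needed?} One might hope that Gaussian symmetry confines the bias of the uniform average to its scale. It does not.

\begin{proposition}\label{prop:pr}
Consider the logistic case in $\real^d$ with $\Sigma$ invertible, and suppose that $w^*$ is not an eigenvector of $\Sigma$. Let $\bw_n=\frac1n\sum_{t\le n}w_{t-1}$. For every sufficiently small constant stepsize, $\dist(\bw_n,\wo)$ does not converge to zero in probability.
\end{proposition}

By \eqref{eq:logistic}, reweighting the same iterates makes them minimax optimal.

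\paragraph{Is the assumption on the design needed?} Consider the label-free losses $\sqrt{s^2+(h-h_0)^2}$, with $s>0$ and $h_0\in\real$. For centered Gaussian $x$, Theorem~\ref{thm:exact} with $\Sw=\{0\}$ gives
\begin{equation}\label{eq:null}
\E w_{T-1}=\lambda(\Sigma+\lambda I)^{-1}w_0\qquad\text{for all }w_0 .
\end{equation}

\begin{proposition}\label{prop:elliptical}
Let $x\in\real^d$, $d\ge2$, have invertible $\Sigma$, and fix $\lambda>0$. Suppose that, for each of these losses and for arbitrarily small $\eta$, some stopping probability $q(w_{t-1},x_t)$ achieves \eqref{eq:null}. The function $q$ may depend on the loss, on $\eta$ and on the law of $x$. Then $\Sigma^{-1/2}x$ is rotationally invariant.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:negative}.

\paragraph{Open questions.} In classification we recover the direction of the Tikhonov solution, and we do not analyze the estimation of its scale. Theorem~\ref{thm:main} bounds a first moment and excludes nonsmooth losses. For networks, it remains to understand when the matrices $P_n$ decay, and when the columns of $V_n$ span the whole signal subspace.

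\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use Lemma~\ref{lem:identity} with $m=\zeta\Sigma\wo$ and $\Gamma=\Sigma-\Sigma\wo\otimes\Sigma\wo$. Every error term is bounded by a weighted sum of the risks $R(w_{t-1})$, so we never need the iterates to stay near $w^*$. The proofs of the three lemmas below are in Appendix~\ref{app:tools}.

In the general case we replace $\varphi$ by $\varphi+1$, which changes neither the iterates nor the weights. Since $\norm{\wo}^2\tr\Sigma\ge1$, the hypotheses imply
\[
N\ge4B^3,\qquad \eps\le\tfrac14,\qquad \lambda\norm{\wo}^2\le1 .
\]
Let $a(w)=\E\varphi''(y\ip{w}{x})\in(0,1]$. In the next lemma, $\delta$, $u$ and $c$ are evaluated at $(\ip{w}{x},y)$.

\begin{lemma}\label{lem:model}
We have $R(w^*)\le C/B$. For every $w$,
\begin{gather*}
\E\delta^2\le R(w),\qquad \E[\delta^2\,x\otimes x]\preccurlyeq4R(w)\Sigma,\\
\norm{w}_\Gamma^2\,\E c^2\le CR(w),\qquad \norm{w}_\Sigma^2\,\E c^2+1/a(w)\le CB^2R(w).
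\end{gather*}
Moreover, $\E[ux]=\Sigma(\E[c]\,w-\beta_\lambda(w)\wo)$ with $\beta_\lambda(w)\in[\beta_-,1]$ and $\beta_-\ge1/C$. The same holds for $\lambda=0$, where it reads $\nabla R(w)=\Sigma(a(w)w-\beta_0(w)\wo)$.
\end{lemma}

The total weight of the average is random, and we normalize by it. Define
\[
D_t=N+\sum_{s=1}^tP_{s-1},\qquad\omega_t=\frac{P_{t-1}}{D_t},\qquad\Lambda=\log\Bigl(1+\frac nN\Bigr).
\]
Both $D_t$ and $\omega_t$ are $\F_{t-1}$-measurable, and $\omega_t$ is nonincreasing.

\begin{lemma}\label{lem:regret}
We have
\[
\E\sum_{t\le n}\omega_t^2R(w_{t-1})\le\frac{C}{BN},\qquad\E\sum_{t\le n}\omega_tR(w_{t-1})\le\frac{C\Lambda}{B}.
\]
If $X_t$ are martingale differences in a Hilbert space with $\E_{t-1}\norm{X_t}^2\le AR(w_{t-1})$, then
\[
\E\left[\frac1{D_n^2}\max_{j\le n}\Bigl\|\sum_{t\le j}P_{t-1}X_t\Bigr\|^2\right]\le\frac{CA}{BN}.
\]
\end{lemma}

The last lemma is deterministic. It takes the place of a lower bound on the curvature.

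\begin{lemma}\label{lem:hardy}
Let $\alpha\in[0,1]$ and $a_t\in(0,1]$, and define $f_0=0$ and $f_t=(1-\alpha a_t)f_{t-1}+\alpha$. For every nonincreasing sequence $\pi_t\ge0$, we have $\sum_{t\le n}\pi_tf_t\le2\sum_{t\le n}\pi_t/a_t$.
\end{lemma}

\paragraph{The decomposition.} Let $k_t=c_t\ip{\Sigma\wo}{w_{t-1}}-u_t\zeta_t$ and $\kappa_j=\sum_{t\le j}P_{t-1}k_t$. Equation~\eqref{eq:identity} becomes
\[
(\Sigma+\lambda I)v_j=\kappa_j\Sigma\wo-M_j-P_jw_j/\eta .
\]
Write $a_t=a(w_{t-1})$. By the formula for $\nabla R$, we can split $w_t=s_t+r_t$, where $s_0=r_0=0$ and
\begin{align*}
s_t&=(I-\eta a_t\Sigma)s_{t-1}+\eta\beta_0(w_{t-1})\Sigma\wo,\\
r_t&=(I-\eta a_t\Sigma)r_{t-1}-\eta\pa{\delta_tx_t-\nabla R(w_{t-1})}.
\end{align*}
With $K=\Sigma^{1/2}(\Sigma+\lambda I)^{-1}$ and $\bar\kappa=\frac1n\sum_{j\le n}\kappa_j$, it follows that
\begin{equation}\label{eq:decomp}
\norm{\hw_n-\bar\kappa\theta_\lambda}_\Sigma\le\underbrace{\max_{j\le n}\norm{KM_j}}_{E_1}+\underbrace{\frac1{\eta n}\sum_{j\le n}P_j\norm{Kr_j}}_{E_2}+\underbrace{\frac1{\eta n}\Bigl\|K\sum_{j\le n}P_js_j\Bigr\|}_{E_3}.
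\end{equation}

\paragraph{The noise terms.} We have $K\Gamma K\preccurlyeq K\Sigma K\preccurlyeq I$, $\tr[K\Sigma K]=d_\lambda$ and $|u|\le|\delta|$. So \eqref{eq:variance} and Lemma~\ref{lem:model} give $\E_{t-1}\norm{K\xi_t}^2\le C(1+d_\lambda)R(w_{t-1})$. By Lemma~\ref{lem:regret},
\[
\E[E_1/D_n]\le C\sqrt{(1+d_\lambda)/(BN)}.
\]
The operator $I-\eta a_t\Sigma$ is an $\F_{t-1}$-measurable contraction that commutes with $K$. Hence
\[
\E_{t-1}\norm{Kr_t}^2\le\norm{Kr_{t-1}}^2+4\eta^2d_\lambda R(w_{t-1}).
\]
Multiplying by the nonincreasing weights $\omega_t^2$ and iterating gives $\E[\omega_j^2\norm{Kr_j}^2]\le C\eta^2d_\lambda/(BN)$. Since $P_j/D_n\le\omega_j$, we get
\[
\E[E_2/D_n]\le C\sqrt{d_\lambda/(BN)}.
\]

\paragraph{The truncation term.} Fix an eigenvector of $\Sigma$ with eigenvalue $\sigma>0$, and let $f_t$ be as in Lemma~\ref{lem:hardy} with $\alpha=\eta\sigma$. In absolute value, the corresponding coordinate of $s_t$ is at most $f_t$ times that of $\wo$. Put $Y=2\sum_{t\le n}\omega_t/a_t$. Lemmas~\ref{lem:model} and~\ref{lem:regret} show that $\E Y\le CB\Lambda$. Using Lemma~\ref{lem:hardy} with $\pi_t=P_{t-1}$, and also the bound $f_t\le\eta\sigma n$,
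\[
\frac1{D_n}\sum_{j\le n}P_jf_j\le\min\{Y,\eta\sigma n\}\le\Bigl(1+\frac YB\Bigr)\frac{2B\sigma}{\sigma+\mu}.
\]
Multiply by $\sqrt\sigma/(\eta n(\sigma+\lambda))$ and use $(\sigma+\lambda)(\sigma+\mu)\ge\sigma(\sigma+\lambda+\mu)$. As $Y$ does not depend on $\sigma$, summing the squared coordinates gives
\[
\frac{E_3}{D_n}\le2\Bigl(1+\frac YB\Bigr)\mu\,\norm{\Sigma^{1/2}(\Sigma+(\lambda+\mu)I)^{-1}\wo},\qquad \E\Bigl[1+\frac YB\Bigr]\le C\Lambda .
\]

\paragraph{The signal.} Since $P_t\ge e^{-\eps t}$, we have $D_n-N\ge N/e$, and so $D_n-N\ge D_n/4$. The sequence $D_j-N$ is concave and vanishes at $j=0$. Its mean over $j=1,\dots,n$ is therefore at least $D_n/8$.

Lemma~\ref{lem:model} gives $\E_{t-1}k_t=\beta_\lambda(w_{t-1})\ge\beta_-$ and $\E_{t-1}k_t^2\le CB^2R(w_{t-1})$. Apply Lemma~\ref{lem:regret} to $k_t-\E_{t-1}k_t$. By Markov's inequality and $N\ge B^3$,
\[
\PP\left[\bar\kappa<\beta_-D_n/16\right]\le CB/N\le C/\sqrt{BN}.
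\]

\paragraph{Conclusion.} For every $\kappa>0$, we have $\dist(v,w)\le2\norm{v/\kappa-w}_\Sigma/\norm{w}_\Sigma$. In particular, $\dist(\theta_\lambda,\wo)\le2b(\lambda)$. Also, $\norm{\theta_\lambda}_\Sigma\ge1-b(\lambda)\ge1-\frac12\sqrt\lambda\norm{\wo}\ge\frac12$. On the event $\bar\kappa\ge\beta_-D_n/16$, inequality \eqref{eq:decomp} thus gives
\[
\dist(\hw_n,\theta_\lambda)\le C(E_1+E_2+E_3)/D_n .
\]
Off this event the distance is at most $2$. Taking expectations proves the bound.

Finally, the formula for $\nabla R$ gives $w^\nu=(\beta_0/a)\,\theta_{\nu/a}$, with $a$ and $\beta_0$ evaluated at $w^\nu$. The function $\nu\mapsto\nu/a(w^\nu)$ is continuous. It lies between $\nu$ and $CB^2R(0)\nu$, because $R(w^\nu)\le R(0)$. Hence it takes every value $\lambda>0$. \qed

\appendix

\section{The proof of Lemma~\ref{lem:discount}}\label{app:discount}

We suppress $y$. The subgradient flow of a finite convex function is a nonexpansive semigroup. Its right derivative in $\tau$ is $-\delta(\psi_\tau(h))$, its speed is nonincreasing, and $\ell$ decreases at a rate equal to the squared speed \citep[Theorems~3.1 and~3.2]{B73}. Since $\ell\ge0$, this gives
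\begin{equation}\label{eq:speed}
|\psi_\tau(h)-h|\le\min\bigl\{\tau|\delta(h)|,\ \sqrt{\tau\ell(h)}\bigr\}.
\end{equation}
Trajectories on the line cannot cross, so $\psi_\tau$ is nondecreasing. Thus $J$ is nondecreasing and $1$-Lipschitz, and so is $\eps u$.

By \eqref{eq:semigroup}, the right derivative of $J(\psi_\tau(h))$ at $\tau=0$ is $-u(h)$. If $\delta(h)\ne0$, then
\[
p(h):=\frac{u(h)}{\delta(h)}=\lim_{\tau\downarrow0}\frac{J(\psi_\tau(h))-J(h)}{\psi_\tau(h)-h}\in[0,1].
\]
If $\delta(h)=0$, then $u(h)=0$, and we let $p(h)$ be the upper right derivative of $J$. In both cases $u=p\delta$, and $p=J'$ wherever $J$ is differentiable. This proves \eqref{eq:key}.

For a $C^2$ loss with $\ell''\le1$, differentiating the flow gives
\[
p(h)=\int_0^\infty\exp\pa{-s-\int_0^{\eps s}\ell''(\psi_\tau(h))\,d\tau}ds,
\]
and the remaining claims follow. \qed

\section{The proof of Corollary~\ref{cor:exact}}\label{app:exact}

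\paragraph{A criterion for $\E T<\infty$.} Suppose that $\delta$ is bounded and that
\begin{equation}\label{eq:hazard}
\E[1-p(\ip{w}{x},y)]\ge\frac{1}{C(1+R(w))}\qquad\text{for all }w.
\end{equation}
Let $S_n=\E\sum_{t\le n}P_{t-1}$, which is at least $1$ and increases to $\E T$. Convexity gives
\[
\E_{t-1}\norm{w_t}^2\le\norm{w_{t-1}}^2-2\eta(R(w_{t-1})-R(0))+C\eta^2 .
\]
Multiplying by $P_{t-1}$ and summing, we get $\E\sum_{t\le n}P_{t-1}(1+R(w_{t-1}))\le CS_n$. On the other hand, \eqref{eq:hazard} gives
\[
\E\sum_{t\le n}\frac{P_{t-1}}{1+R(w_{t-1})}\le C\,\E\sum_{t\le n}(P_{t-1}-P_t)\le C.
\]
By Cauchy--Schwarz, $S_n^2\le CS_n$. Hence $\E T<\infty$.

Two facts are used to check \eqref{eq:hazard}. First, \eqref{eq:speed} implies $p\le\int_0^\infty e^{-s}\min\{s,\sqrt{s\ell/(\eps\delta^2)}\}\,ds$ when $\delta\neq0$. So $1-p$ is bounded away from zero on any set where $\ell/\delta^2$ is bounded. Second, for fixed $r>0$ and centered Gaussian $x$, we have $\PP[|\ip{w}{x}|\le r]\ge1/(C(1+\norm{w}_\Sigma))$.

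For the losses in \eqref{eq:null}, $1-p$ is continuous and positive, and $\norm{w}_\Sigma\le C(1+R(w))$. The second fact then gives \eqref{eq:hazard}.

\paragraph{Part (a).} Choose a compact interval that avoids the minimizer of $\varphi$ and contains $-\chi$ with positive probability. On a small neighborhood of this interval, $\ell/\delta^2$ is bounded as a function of the residual. Hence $\E[1-p]\ge1/(C(1+\norm{w-w^*}_\Sigma))$. Since $\varphi$ grows linearly in both directions, $\norm{w-w^*}_\Sigma\le C(1+R(w))$, and \eqref{eq:hazard} follows.

The sequence $w_t-w^*$ is SGD with label $\chi$, started from $-w^*$, and it has the same discounts. For this problem, Assumption~\ref{ass:design} holds with $\Sw=\{0\}$. Theorem~\ref{thm:exact} gives
\[
w:=\E w_{T-1}=w^*-\lambda(\Sigma+\lambda I)^{-1}w^*=(\Sigma+\lambda I)^{-1}\Sigma w^* .
\]
Here $\Sigma(w-w^*)=-\lambda w\ne0$. As in the proof of Theorem~\ref{thm:exact}(iii), $\nabla R(w)=a\Sigma(w-w^*)=-a\lambda w$ for some $a>0$. So $w=w^\nu$ with $\nu=a\lambda$.

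\paragraph{Part (b).} Write $\rho=\norm{w}_\Sigma$ and
\begin{equation}\label{eq:polar}
h=\ip{w}{x}=\rho(\zeta\cos\vartheta+\zeta'\sin\vartheta),\qquad\vartheta\in[0,\pi],
\end{equation}
where $\zeta'$ is standard normal and independent of $(\zeta,y)$. Note that $\norm{w}_\Gamma=\rho\sin\vartheta$ and $\E[y\zeta]=2\int\gamma\,dg\in(0,1]$.

The function $\vartheta\mapsto\E(-y(\zeta\cos\vartheta+\zeta'\sin\vartheta))_+$ is continuous and positive on $(0,\pi)$. It is positive at $0$ because $\PP[y\zeta<0]>0$, and at $\pi$ because $\E[y\zeta]>0$. Since $\varphi(s)\ge|\varphi'(0+)|(-s)_+$, we obtain
\begin{equation}\label{eq:coercive}
R(w)\ge\rho/C .
\end{equation}
The ratio $\ell/\delta^2$ is bounded for $h$ near zero, so \eqref{eq:hazard} holds.

Let $U(h)=u(h,-1)-u(h,1)$, so that $\E[u\mid x]=u(h,-1)-g(\zeta)U(h)$. Integrating by parts in $\zeta$ with $z$ fixed gives $\E[u\zeta]=\ip{\Sigma\wo}{w}\,\E c-\beta_\lambda(w)$, where
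\[
\beta_\lambda(w)=\int\E[U(h)\mid\zeta=s]\,\gamma(s)\,dg(s).
\]
Together with $\E[uz]=\E[c]\,\Gamma w$, this yields
\begin{equation}\label{eq:drift}
\E[ux]=\Sigma\pa{\E[c]\,w-\beta_\lambda(w)\wo}.
\end{equation}
We have $u(h,1)\le0\le u(h,-1)$. Also $u(h,y)\ne0$ when $yh\le0$, because the flow then moves. So $U$ and $\beta_\lambda$ are positive and bounded.

Sum \eqref{eq:telescope}, take expectations using \eqref{eq:drift}, and let $n\to\infty$ as in Theorem~\ref{thm:exact}(ii). The result is
\[
\E w_{T-1}=\eta\lambda\,\E\Bigl[\sum_{t\ge1}P_{t-1}\beta_\lambda(w_{t-1})\Bigr]\theta_\lambda ,
\]
a positive multiple of $\theta_\lambda$. Finally, either $w^\nu=0$, or $\ip{w^\nu}{x}$ has a density and Theorem~\ref{thm:exact}(iii) applies. \qed

\section{The proof of Corollary~\ref{cor:net}}\label{app:net}

Here $\varphi$ is the logistic loss, matrix norms are Frobenius norms, and $C$ does not depend on $n$. The assumptions make $f_j'$ and $f_j(s)-sf_j'(s)$ bounded. Since $\delta=y\varphi'(yf)\nabla f$ and $s\varphi'(s)\ge-1$, we have $\norm{\delta}\le C$ and $\ip{\delta}{h}\ge-C$. Expanding the update gives $\E\norm{W_t}^2\le C(1+t)$.

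Next, $c=\varphi''(f)\nabla f\nabla f^\top+y\varphi'(yf)\operatorname{diag}(f_j''(h_j))$. We claim that, for fixed $W$,
\begin{equation}\label{eq:netvar}
\E\norm{\Sigma^{1/2}Wc}^2\le C\norm{W}.
\end{equation}
Let $\rho_j$ be the standard deviation of $h_j$. Integrability of $f_j''$ gives $\rho_j^2\,\E|f_j''(h_j)|\le C\rho_j$. As $f_j''$ is bounded, this handles the diagonal part of $c$. For the other part, let $F(Z)=f(W^\top\Sigma^{1/2}Z)$ with $Z\sim\mathcal N(0,I)$. Integration by parts gives
\[
\E[\varphi''(F)\norm{\nabla F}^2]=\E[\varphi'(F)(\ip{Z}{\nabla F}-\Delta F)]\le\sum_j\pa{C\rho_j+\rho_j^2\,\E|f_j''(h_j)|}\le C\norm{W}.
\]
Since $\nabla F=\Sigma^{1/2}W\nabla f$ and $\varphi''\le1$, this proves \eqref{eq:netvar}.

We have $\delta(h,-1)-\delta(h,1)=\nabla f(h)$. The computation leading to \eqref{eq:drift} gives
\[
\E_{t-1}[x_t\delta_t^\top]=\Sigma W_{t-1}\E_{t-1}c_t-\Sigma\wo\beta_t^\top,\qquad\beta_t=\int\E_{t-1}[\nabla f(h_t)\mid\zeta_t=s]\,\gamma(s)\,dg(s).
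\]
The $j$th coordinate of $\beta_t$ has the sign of $f_j'$, and its absolute value is at least $\frac12\E[y\zeta]\inf|f_j'|$. By \eqref{eq:netvar}, the martingale differences $X_t=x_t\delta_t^\top-\Sigma W_{t-1}c_t+\Sigma\wo\beta_t^\top$ satisfy $\E\norm{X_t}^2\le C\sqrt t$. Summing the updates,
\[
\frac{V_n}n=\wo\Bigl(\frac1n\sum_{t\le n}\beta_t\Bigr)^\top+\frac{\Sigma^{-1}}n\Bigl(\frac{W_0-W_n}\eta-\sum_{t\le n}X_t\Bigr).
\]
The last term has $L^2$ norm $O(n^{-1/4})$. Normalizing each column completes the proof. \qed

\section{Tools for proving Theorem~\ref{thm:main}}\label{app:tools}

\subsection{The proof of Lemma~\ref{lem:model}}

We use the notation of \eqref{eq:polar}. In each case we first prove the bounds on $R(w^*)$ and on the moments of $\delta$, together with
\begin{equation}\label{eq:growth}
\rho\sin^2\vartheta\le CR(w),\qquad1+\rho\le CB^2R(w),\qquad\E[y\zeta]\ge1/C .
\end{equation}

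\paragraph{The general case.} After the shift of $\varphi$, we have $\delta^2\le1\le R(w)$, which gives the moment bounds. The numbers $R(\wo)$ and $\E[y\zeta]$ depend only on $\varphi$ and $g$. The rest of \eqref{eq:growth} follows from \eqref{eq:coercive}.

\paragraph{The logistic case.} The risk $R(w^*)$ is the expected binary entropy of $\varsigma(B\zeta)$. The entropy of $\varsigma(s)$ is integrable over $s\in\real$, and $B\zeta$ has density at most $1/B$. So $R(w^*)\le C/B$. Also, $\E[y\zeta]\ge\E[\zeta\tanh(\zeta/2)]$.

Pointwise, $\delta^2\le|\delta|\le\ell$, so $\E\delta^2\le R(w)$. Let
\[
Q=\E[\,|\delta|\mid x]=\tfrac12\pa{1-\tanh(h/2)\tanh(B\zeta/2)},\qquad r^2=\zeta^2+\zeta'^2 .
\]
Along each ray in the $(\zeta,\zeta')$ plane, $\min\{Q,\frac12\}$ is nonincreasing in $r$. The radius is independent of the polar angle, so Chebyshev's association inequality gives
\[
\E[Qr^2]\le2\,\E[\min\{Q,\tfrac12\}\,r^2]\le4\,\E Q\le4R(w).
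\]
If $\norm{v}_\Sigma=1$, write $\ip{v}{x}=v_1\zeta+v_2\zeta'+v_3\zeta''$, where $\zeta''$ is an independent standard normal variable and $\sum_iv_i^2=1$. Then
\[
\E[\delta^2\ip{v}{x}^2]\le(v_1^2+v_2^2)\,\E[Qr^2]+v_3^2\,\E Q\le4R(w).
\]

When $h\zeta<0$, the label disagrees with $h$ with conditional probability at least $\frac12$. Therefore
\[
R(w)\ge\tfrac12\E[|h|\II{h\zeta<0}]=\frac{\rho(1-\cos\vartheta)}{2\sqrt{2\pi}}\ge\frac{\rho\sin^2\vartheta}{C}.
\]
When $|\zeta|\le1/B$, each label has conditional probability at least $\frac14$. Therefore
\[
CR(w)\ge\E[(1+|h|)\II{|\zeta|\le1/B}].
\]
This event has probability at least $1/(CB)$. By Jensen's inequality in $\zeta'$, and separately in $\zeta$, the term with $|h|$ is at least $C^{-1}\rho\max\{|\cos\vartheta|/B^2,\ \sin\vartheta/B\}$. This proves \eqref{eq:growth}.

\paragraph{The remaining claims.} For each label, $u(\cdot,y)$ is monotone, of constant sign, and bounded by $1$. So $\int c(h,y)\,dh\le1$. For $\rho>0$, the bound on the density of $h$ gives
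\[
\E c^2\le\E[c(h,1)+c(h,-1)]\le1/\rho .
\]
Since $\varphi''$ is bounded below near zero, $1/a(w)\le C(1+\rho)$. Combining these two bounds with \eqref{eq:growth} proves the inequalities involving $c$ and $a$.

The drift formula is \eqref{eq:drift}, whose derivation also applies to $\lambda=0$. Here
\[
U(h)=p(h,-1)|\varphi'(-h)|+p(h,1)|\varphi'(h)|\in\bigl[\tfrac12|\varphi'(0)|,\,2\bigr].
\]
As $\int\gamma\,dg=\frac12\E[y\zeta]$, we conclude that $\frac14|\varphi'(0)|\,\E[y\zeta]\le\beta_\lambda\le1$. \qed

\subsection{The proof of Lemma~\ref{lem:regret}}

The first step is a weighted form of the usual self-bounding argument \citep[e.g.,][]{SST10}. By convexity, Lemma~\ref{lem:model} and $4\eta\tr\Sigma\le1$,
\[
\E_{t-1}\norm{w_t-w^*}^2\le\norm{w_{t-1}-w^*}^2-\eta R(w_{t-1})+2\eta R(w^*).
\]
For $i\in\{1,2\}$, multiply by $\omega_t^i$ and sum. These weights are predictable and nonincreasing, and $\omega_1\le1/N$. Hence
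\[
\E\sum_{t\le n}\omega_t^iR(w_{t-1})\le2R(w^*)\,\E\sum_{t\le n}\omega_t^i+\frac{\norm{w^*}^2}{\eta N^i}.
\]
We have $\sum_t\omega_t^2\le\sum_t(1/D_{t-1}-1/D_t)\le1/N$ and $\sum_t\omega_t\le\log(D_n/N)\le\Lambda$. The first two claims now follow from $R(w^*)\le C/B$, $\norm{w^*}^2/(\eta N)\le1/B$ and $\Lambda\ge\log2$.

The last claim uses the H\'ajek--R\'enyi argument. The sum $Z_j=\sum_{t\le j}\omega_tX_t$ is a martingale. Summation by parts gives
\[
\sum_{t\le j}P_{t-1}X_t=D_jZ_j-\sum_{t<j}(D_{t+1}-D_t)Z_t,
\]
which has norm at most $2D_n\max_{t\le n}\norm{Z_t}$. By Doob's inequality,
\[
\E\max_{t\le n}\norm{Z_t}^2\le4A\,\E\sum_{t\le n}\omega_t^2R(w_{t-1})\le\frac{CA}{BN}.
\]
This proves the lemma. \qed

\subsection{The proof of Lemma~\ref{lem:hardy}}

We may assume that $\alpha>0$. Since $f_t$ is a convex combination of $f_{t-1}$ and $1/a_t$,
\[
f_t^2\le(1-\alpha a_t)f_{t-1}^2+\alpha/a_t .
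\]
Multiply by $\pi_t$ and sum. As $\pi_t$ is nonincreasing and $f_0=0$, we get $\sum_t\pi_ta_tf_{t-1}^2\le\sum_t\pi_t/a_t$. The inequality $2f_{t-1}\le a_tf_{t-1}^2+1/a_t$ then gives $\sum_t\pi_tf_{t-1}\le\sum_t\pi_t/a_t$. It remains to note that $f_t\le f_{t-1}+1/a_t$. \qed

\section{The proofs of Propositions~\ref{prop:pr} and~\ref{prop:elliptical}}\label{app:negative}

\begin{proof}[Proof of Proposition~\ref{prop:pr}]
We expand the bias in $\eta$, in the manner of \citet{DDB20} but without strong convexity. Let $\Delta_t=w_t-w^*$, $r_t=\norm{\Delta_t}$ and $H=\nabla^2R(w^*)\succ0$. Constants do not depend on $\eta$ or $n$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed.

By convexity and $H\succ0$, we have $\ip{\nabla R(w_t)}{\Delta_t}\ge\min\{r_t^2,r_t\}/C$. Expanding the update gives, for small $\eta$,
\[
\E_tr_{t+1}^4\le r_t^4-4\eta r_t^2\ip{\nabla R(w_t)}{\Delta_t}+C\eta^2r_t^2+C\eta^4\le r_t^4-\frac\eta C\min\{r_t^4,r_t^3\}+C\eta^3 .
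\]
Hence $\E r_n^2=O(\sqrt n)$ and $\frac1n\sum_{t<n}\E\min\{r_t^4,r_t^3\}\le C\eta^2+o(1)$. By Jensen's inequality, $\frac1n\sum_{t<n}\E r_t^3\le C\eta^{3/2}+o(1)$.

At $w^*$ we have $\E[\delta^2x\otimes x]=H$, because the model is well specified. The derivatives of $\varphi$ are bounded, so
\[
\E_t[\Delta_{t+1}\Delta_{t+1}^\top]=\Delta_t\Delta_t^\top-\eta(H\Delta_t\Delta_t^\top+\Delta_t\Delta_t^\top H)+\eta^2H+O(\eta r_t^3+\eta^2r_t).
\]
Let $A_n=\frac1n\sum_{t<n}\E[\Delta_t\Delta_t^\top]$. Telescoping gives $HA_n+A_nH=\eta H+O(\eta^{3/2})+o(1)$, and so $A_n=\frac\eta2I+O(\eta^{3/2})+o(1)$.

Choose $v\perp w^*$ with $\ip{v}{\Sigma w^*}\ne0$. By Lemma~\ref{lem:model}, $\ip{\Sigma^{-1}v}{\nabla R(w_t)}=a(w_t)\ip{v}{\Delta_t}$. Averaged over $t<n$, the expectation of the left side equals $\ip{\Sigma^{-1}v}{w_0-\E w_n}/(\eta n)=o(1)$. Expanding $a$ around $w^*$, we find
\[
a(w^*)\,\E\ip{v}{\bw_n}=-\frac\eta2\ip{\nabla a(w^*)}{v}+O(\eta^{3/2})+o(1).
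\]
Here $\nabla a(w^*)=\E[\zeta\varphi'''(B\zeta)]\,\Sigma w^*$, and the scalar factor is negative. So, for small $\eta$, $\E\ip{v}{\bw_n}$ does not tend to zero. But $\bw_n$ is bounded in $L^3$, so convergence of its direction to $\wo$ in probability would force this expectation to tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elliptical}]
Let $A=\lambda(\Sigma+\lambda I)^{-1}$ and fix $w\ne0$. Conditioning on the first round in \eqref{eq:null} gives
\[
Aw=\E[q]\,w+\E[(1-q)A(w-\eta\delta x)].
\]
Multiplying by $\Sigma+\lambda I$ and simplifying,
\[
\E[q]\,\Sigma w=\eta\lambda\,\E[(1-q)\delta x].
\]
Thus $\E q=O(\eta)$, and $\E[(1-q)\delta x]$ is a multiple of $\Sigma w$. Letting $\eta\to0$ shows that $\nabla R(w)$ is a multiple of $\Sigma w$. So $R$ is constant on each ellipsoid $\norm{w}_\Sigma=\rho$, as these are connected for $d\ge2$.

Letting $s\to0$, we see that $\E|\ip{w}{x}-h_0|$ depends only on $\norm{w}_\Sigma$ and $h_0$. As a function of $h_0$, this expectation determines the law of $\ip{w}{x}$. All projections of $\Sigma^{-1/2}x$ on unit vectors therefore have the same law, which is rotational invariance.
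\end{proof}

\end{document}
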